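# Negative Pareto Singular Values of Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

The Pareto singular values of a real $m\times n$ matrix $A$ are the critical values of $\langle u,Av\rangle$ over nonnegative unit vectors. Seeger and Sossa showed that there can be $(2^m-1)(2^n-1)$ of them, even in rank one. In their example all these values are positive, whereas approximation by nonnegative rank-one matrices depends on the negative ones. For all $2\le r\le m\le n$, we determine the largest number of negative Pareto singular values of a matrix of rank at most $r$, up to a factor exponential in $r$. For fixed $r$, this number has order $n^{r-1}+m^{r-1}n^{r-2}$, which is of order $n^{2r-3}$ for square matrices. We construct matrices that attain this order with distinct values at strict local minimizers.

*Keywords:* Pareto singular value, complementarity problem, low-rank matrix, local minimizer, nonnegative rank-one approximation.

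*2020 Mathematics Subject Classification:* 15A18, 52C35, 90C26, 90C33.

## 1. Introduction

A matrix of rank $r$ has at most $r$ positive singular values in the classical sense, however large it is. This work examines how much of that control survives when both singular vectors must be nonnegative.

We write $\mathbb M_{m,n}$ for the real $m\times n$ matrices and $\|A\|$ for the spectral norm. The submatrix of $A$ with rows in $I$ and columns in $J$ is $A^{I,J}$. The componentwise positive part of a vector $z$ is $z_+$, and $\operatorname{pos}(z)=\{i:z_i>0\}$. We abbreviate $\sum_{i\le d}\binom ni$ to $\binom n{\le d}$.

Given $A\in\mathbb M_{m,n}$, consider the problem

$$\min\{\langle u,Av\rangle:\ u\ge0,\ v\ge0,\ \|u\|=\|v\|=1\}.\tag{1}$$

Following Seeger and Sossa [10], a real number $\sigma$ is called a *Pareto singular value* of $A$ if some unit vectors $u,v$ satisfy the first-order conditions

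$$0\le u\perp(Av-\sigma u)\ge0,\qquad 0\le v\perp(A^\top u-\sigma v)\ge0.\tag{2}$$

By [10, Theorem 3.5], there are at most $(2^m-1)(2^n-1)$ such numbers, and a positive matrix of rank one attains this bound. The rank therefore gives no control over the total count.

### 1.1. The negative part of the spectrum

Let $\mathrm{PSV}_-(A)$ be the set of negative Pareto singular values of $A$. It contains the optimal value of (1), except in the easy case $A\ge0$. It also describes the nonzero stationary points of nonnegative rank-one approximation, cf. Section 4.1. For $\sigma=-\lambda<0$, system (2) is equivalent to

$$\lambda u=(-Av)_+,\qquad \lambda v=(-A^\top u)_+.\tag{3}$$

**Example 1.1.** Let $A=-ab^\top$. By (3), the pair $(u,v)$ is obtained by normalizing either $(a_+,b_+)$ or $((-a)_+,(-b)_+)$. So a rank-one matrix has at most two negative Pareto singular values. □

**Definition 1.2.** As $A$ ranges over the $m\times n$ matrices of rank at most $r$, let $\nu(m,n,r)$ be the largest cardinality of $\mathrm{PSV}_-(A)$. Let $\mu(m,n,r)$ be the largest number of distinct negative values that $\langle u,Av\rangle$ takes at strict local minimizers of (1).

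Local minimizers satisfy (2), so $\mu\le\nu$. Both functions are symmetric in $m$ and $n$. Put

$$\Gamma(m,n,d)=\Big(\frac nd\Big)^{d}+\Big(\frac md\Big)^{d}\Big(\frac nd\Big)^{d-1}.$$

Our main result, Theorem 3.9, states that

$$100^{-d}\,\Gamma(m,n,d)\ \le\ \mu(m,n,r)\ \le\ \nu(m,n,r)\ \le\ 30^{d}\,\Gamma(m,n,d)\tag{4}$$

whenever $2\le r\le m\le n$ and $d=r-1$. For square matrices of rank $2,3,4,\dots$, the orders of growth are thus $n,n^3,n^5,\dots$. The main work lies in the lower bound. We have not optimized the constants, and (4) is informative only when $n$ is large compared with $r$.

### 1.2. Related work

Seeger and Sossa [11] connect Pareto singular values with nonnegative factorization. Gillis and Glineur [3, Theorem 6] turn the maximal bicliques of a bipartite graph into stationary points of nonnegative rank-one approximation. This gives exponentially many stationary points when the rank of the data matrix is unrestricted. Barbarino, Gillis and Sossa [2] show that (1) is NP-hard and study its solution by enumeration of supports. Nishijima [7] obtains matrix-independent cardinality bounds for pairs of cones definable in an o-minimal structure.

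A standard way to exploit low rank is to count the cells of a hyperplane arrangement. Asteris et al. [1] use such an argument for nonnegative sparse Principal Component Analysis (PCA), and Pals et al. [9, Proposition 1] use one for fixed points of piecewise linear networks. Applied separately to the supports of $u$ and $v$, it gives $\nu(m,n,r)=O((mn)^{r-1})$ for fixed $r$. In the other direction, a product of one-variable examples, in the manner of Montúfar et al. [6], gives order $n^{r-1}$, cf. Proposition 3.5. Estimate (4) shows that neither is the true order for square matrices when $r\ge3$. We know of no earlier determination of the order of $\nu$ or $\mu$.

Our construction uses widely separated scales. That device is familiar from the work of Klee and Minty [4] on the simplex method and of Mairal and Yu [5] on the Lasso path.

## 2. A general bound for negative Pareto singular values

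A family $\mathcal F$ of subsets of a finite set *shatters* $S$ if every subset of $S$ has the form $J\cap S$ with $J\in\mathcal F$. Pajor's form of the Sauer–Shelah lemma [8] states that $\mathcal F$ shatters at least $\operatorname{card}\mathcal F$ sets. We apply it to several convex sets at once.

**Lemma 2.1.** *Let $L:\mathbb R^d\to\mathbb R^n$ be affine, and let $K_1,\dots,K_N$ be pairwise disjoint convex subsets of $\mathbb R^d$. Put $\mathcal F_i=\{\operatorname{pos}(L(y)):y\in K_i\}$. Then*

$$\sum_{i=1}^N\operatorname{card}\mathcal F_i\ \le\ \binom nd+N\binom n{\le d-1}.$$

*Proof.* For each $i$ and each member of $\mathcal F_i$, select a point of $K_i$ that produces it. Take $\varepsilon>0$ smaller than every positive component of $L$ at the selected points.

Suppose that $\mathcal F_i$ shatters a nonempty set $S$, and let $L_S(y)=(L_j(y)-\varepsilon)_{j\in S}$. The convex set $L_S(K_i)$ meets every open orthant of $\mathbb R^S$. It therefore lies in no closed half-space whose boundary passes through the origin, so it contains the origin in its interior. Hence $L_S$ is surjective and $|S|\le d$.

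If $|S|=d$, then $L_S$ has a unique zero, and this zero belongs to $K_i$. By disjointness, each set of size $d$ is shattered by at most one of the families. Summing Pajor's bound over $i$ completes the proof. □

**Theorem 2.2.** *Let $r\ge2$ and $d=r-1$. Then*

$$\nu(m,n,r)\ \le\ 2\binom nd+4\binom m{\le d}\binom n{\le d-1}.\tag{5}$$

*Proof.* The supports $I=\operatorname{pos}(u)$ and $J=\operatorname{pos}(v)$ determine $\lambda$ in (3), cf. [10, Lemma 3.1]. Indeed, if $(u',v',\lambda')$ is a solution with the same supports, then

$$\lambda\langle u,u'\rangle=-\langle u',Av\rangle=\lambda'\langle v,v'\rangle,\qquad \lambda'\langle u,u'\rangle=-\langle u,Av'\rangle=\lambda\langle v,v'\rangle .$$

Both inner products are positive, so $\lambda=\lambda'$. Thus it suffices to select one solution for each element of $\mathrm{PSV}_-(A)$ and to count the resulting pairs $(I,J)$.

Write $-A=BC^\top$ with $B\in\mathbb M_{m,r}$ and $C\in\mathbb M_{n,r}$. Define

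$$\Phi(x)=B^\top(Bx)_+,\qquad K_I=\{\Phi(x):\operatorname{pos}(Bx)=I\}.$$

The set $\{x:\operatorname{pos}(Bx)=I\}$ is convex and invariant under positive scaling, and $\Phi$ agrees on it with a linear map. Hence $K_I$ is also convex and invariant under positive scaling. Moreover,

$$\langle\Phi(x)-\Phi(x'),x-x'\rangle\ \ge\ \|(Bx)_+-(Bx')_+\|^2,$$

so the sets $K_I$ are pairwise disjoint.

For each selected solution, put $x=\lambda^{-1}C^\top v$ and $y=B^\top u$. These vectors are nonzero, and (3) gives

$$I=\operatorname{pos}(Bx),\qquad y=\Phi(x)\in K_I,\qquad J=\operatorname{pos}(Cy).$$

Choose a linear form $\varphi$ on $\mathbb R^r$ that vanishes at none of these finitely many vectors. Each of them has a positive multiple in one of the $d$-dimensional affine spaces $Z_\pm=\{\varphi=\pm1\}$.

Lemma 2.1 with $N=1$, applied to $B$ on $Z_+$ and on $Z_-$, shows that at most $2\binom m{\le d}$ sets $I$ occur. Now apply the lemma to $C$ and the corresponding sets $K_I\cap Z_+$, and then to $C$ and the sets $K_I\cap Z_-$. Adding the two bounds gives (5). □

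## 3. Matrices with many local minimizers

### 3.1. Stable pairs

**Definition 3.1.** Let $u,v$ be nonnegative unit vectors with supports $I,J$, and let $\lambda=\|A^{I,J}\|$. We call $(u,v)$ a *stable pair* of $A$, with *value* $-\lambda$, if:

(a) $\lambda$ is a positive and simple singular value of $A^{I,J}$;

(b) $Av+\lambda u$ is zero on $I$ and positive outside $I$;

(c) $A^\top u+\lambda v$ is zero on $J$ and positive outside $J$.

A stable pair is determined by its supports. A positive simple singular value and its singular vectors depend smoothly on the matrix. Hence a stable pair persists, with the same supports, under small perturbations of $A$.

**Lemma 3.2.** *Every stable pair is a strict local minimizer of* (1). *If $A$ has $N$ stable pairs, then some matrix of the same size and rank has $N$ stable pairs with the same supports and with pairwise distinct values.*

*Proof.* Let $(\bar u,\bar v)$ be stable, and let $(u,v)$ be feasible and close to it. Write $u=u'+u''$, with $u'$ supported on $I$ and $u''$ outside $I$. Split $v$ likewise with respect to $J$. Then

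$$\langle u,Av\rangle=\langle u',Av'\rangle+\langle u'',Av\rangle+\langle v'',A^\top u'\rangle .$$

The first term is at least $-\lambda$. By (b), (c) and continuity, the sum of the other two is positive unless $u''=0$ and $v''=0$. In that case, (a) shows that the first term equals $-\lambda$ only at $(\bar u,\bar v)$. This proves the first assertion.

Next, multiply row $i$ of $A$ by $\exp(\alpha_i)$ and column $j$ by $\exp(\beta_j)$. For $(\alpha,\beta)$ near zero, all $N$ stable pairs persist. The identity $d\lambda=-\langle u,(dA)v\rangle$ gives

$$\frac{\partial\log\lambda}{\partial\alpha_i}=u_i^2,\qquad \frac{\partial\log\lambda}{\partial\beta_j}=v_j^2 .$$

For two pairs with different supports, the difference of the two functions $\log\lambda$ therefore has a nonvanishing gradient. Its zero set is closed and nowhere dense. Choose $(\alpha,\beta)$ outside these finitely many sets. □

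### 3.2. Link to an inhomogeneous system

It is convenient to replace the normalization in (3) by constant terms:

$$u=(Wv+a)_+,\qquad v=(W^\top u+b)_+.\tag{6}$$

**Definition 3.3.** A solution of (6) with nonempty supports $I,J$ is *contracting* if $\|W^{I,J}\|<1$ and no component of $Wv+a$ or $W^\top u+b$ is zero.

**Lemma 3.4.** *Let $W$ have rank at most $d$, at most $m-1$ rows, and at most $n-1$ columns. If* (6) *has $N$ contracting solutions, then some $A\in\mathbb M_{m,n}$ of rank at most $d+1$ has $N$ stable pairs with distinct values.*

*Proof.* Append zero rows and columns to $W$, and entries $-1$ to $a$ and $b$, until $W\in\mathbb M_{m-1,n-1}$. Contracting solutions extend by zero. Put

$$M_\delta=\begin{bmatrix}1\\ \delta a\end{bmatrix}\begin{bmatrix}1\\ \delta b\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&W\end{bmatrix},$$

and give the new row and column the index $0$. This matrix has rank at most $d+1$.

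Fix a contracting solution $(u,v)$ with supports $I,J$. Since $\|W^{I,J}\|<1$, it is the only pair $(p,q)$ supported in $(I,J)$ that satisfies

$$p_i=(Wq+a)_i\quad(i\in I),\qquad q_j=(W^\top p+b)_j\quad(j\in J).\tag{7}$$

In particular, distinct contracting solutions have distinct supports.

Consider the submatrix of $M_\delta$ with rows $\{0\}\cup I$ and columns $\{0\}\cup J$. At $\delta=0$, its largest singular value is $1$ and is simple. For small $\delta$, its largest singular value is therefore simple and equal to $1+o(1)$. The associated unit singular vectors, extended by zero, have expansions

$$u_\delta=(1+o(1),\ \delta p+o(\delta)),\qquad v_\delta=(1+o(1),\ \delta q+o(\delta)),$$

with $(p,q)$ supported in $(I,J)$. Consequently,

$$M_\delta v_\delta=(1+o(1),\ \delta(Wq+a)+o(\delta)),\qquad M_\delta^\top u_\delta=(1+o(1),\ \delta(W^\top p+b)+o(\delta)).$$

The singular vector equations yield (7), so $(p,q)=(u,v)$. For small $\delta>0$, it follows that $u_\delta$ is positive on $\{0\}\cup I$ and that $M_\delta v_\delta$ is negative outside this set. The analogous statements hold for $v_\delta$ and $M_\delta^\top u_\delta$.

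Thus $(u_\delta,v_\delta)$ is a stable pair of $-M_\delta$. Take $\delta$ small enough for all $N$ solutions and apply Lemma 3.2. □

### 3.3. Convex functions with staircase gradients

For an integer $k\ge1$, let $\Lambda_k=\{-k,\dots,k\}$ and

$$U_k^\pm(z)=\frac12\sum_{\gamma}\Big[\big(z-\gamma\pm\tfrac14\big)_+^2+\big(\gamma-z\pm\tfrac14\big)_+^2\Big],$$

where $\gamma$ runs over the $2k$ half-integers $-k+\frac12,\dots,k-\frac12$. Let $w\in\Lambda_k$ and $|z-w|<\frac14$. None of the $4k$ affine functions in this sum vanishes at $z$. The first function in the bracket is positive exactly for the $k+w$ values $\gamma<w$. The second is positive exactly for the $k-w$ values $\gamma>w$. Hence

$$(U_k^\pm)'(z)=2kz\pm\frac w2\qquad\big(w\in\Lambda_k,\ |z-w|<\tfrac14\big).\tag{8}$$

Independent copies of one staircase account for the first term of $\Gamma$.

**Proposition 3.5.** *For all integers $d,\ell\ge1$, there is a system* (6) *with $W\in\mathbb M_{d,4\ell d}$ that has $(2\ell+1)^d$ contracting solutions with $u>0$.*

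*Proof.* By taking a block diagonal matrix, we reduce to $d=1$. Write $U_\ell^+(z)=\frac12\|(zc+b_0)_+\|^2$ with $c,b_0\in\mathbb R^{4\ell}$. Put $\rho=(2\ell+\frac12)^{1/2}$ and

$$W=\rho^{-1}c^\top,\qquad a=\rho(\ell+1),\qquad b=b_0-(\ell+1)c.$$

For $w\in\Lambda_\ell$, let $u=\rho(\ell+1+w)>0$ and $v=(wc+b_0)_+$. Then $W^\top u+b=wc+b_0$, which has no zero component. By (8), $\langle c,v\rangle=\rho^2w$, so $Wv+a=u$. Finally, $\|W^{I,J}\|^2=(U_\ell^+)''(w)/\rho^2=2\ell/\rho^2<1$. □

For the second term of $\Gamma$, we need gradient jumps in prescribed directions. They are produced by two slightly misaligned staircases of opposite signs. Below, $e_1,\dots,e_d$ is the canonical basis of $\mathbb R^d$, and $B_I$ consists of the rows of $B$ indexed by $I$.

**Lemma 3.6.** *Let $H$ be a symmetric matrix of order $d$. For $1\le i\le d$, let $q_i\in\mathbb R^d$, $c_i>0$, and $g_i=e_i+q_i/c_i$. Suppose that*

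$$H_0=H-4k\sum_{i=1}^d c_i\big(e_ie_i^\top+g_ig_i^\top\big)\tag{9}$$

*is positive semidefinite. Then there are $B\in\mathbb M_{d(8k+2),d}$ and $a\in\mathbb R^{d(8k+2)}$ with the following property. If $s\in\Lambda_k^d$ and $x\in\mathbb R^d$ satisfy*

$$|x_i-s_i|<\tfrac14,\qquad|\langle g_i,x\rangle-s_i|<\tfrac14\qquad(1\le i\le d),\tag{10}$$

*then $Bx+a$ has no zero component and, with $I=\operatorname{pos}(Bx+a)$,*

$$B^\top(Bx+a)_+=Hx+\sum_{i=1}^d s_iq_i,\qquad B_I^\top B_I=H.\tag{11}$$

*Proof.* Write $H_0=\sum_{i=1}^d p_ip_i^\top$. The points allowed by (10) form a bounded set. Choose $\tau$ larger than every $|\langle p_i,x\rangle|$ on that set, and define

$$h(x)=\sum_{i=1}^d 2c_i\Big[U_k^+(\langle g_i,x\rangle)+U_k^-(x_i)\Big]+\frac14\sum_{i=1}^d\Big[(\tau+\langle p_i,x\rangle)_+^2+(\tau-\langle p_i,x\rangle)_+^2\Big].$$

This function has the form $\frac12\|(Bx+a)_+\|^2$, with $8kd+2d$ affine functions. None of them vanishes under (10). On the open set defined by (10), formula (8) gives

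$$\nabla h(x)=H_0x+4k\sum_i c_i(e_ie_i^\top+g_ig_i^\top)x+\sum_i c_is_i(g_i-e_i)=Hx+\sum_i s_iq_i .$$

This is the first identity in (11). Differentiating it gives the second. □

### 3.4. A pair of tridiagonal matrices

We shall use Lemma 3.6 twice, with an integer vector $s$ for the rows and an integer vector $t$ for the columns. The next lemma couples the two copies so that the only relation required between these $2d$ integers is $s_1=t_1$.

**Lemma 3.7.** *Let $d,\ell\ge1$ be integers. There exist a symmetric positive definite matrix $H$ and an invertible diagonal matrix $R$, both of order $d$, together with vectors $q_i\in\mathbb R^d$ and scalars $c_i>0$, such that:*

(a) *the matrix* (9) *is positive definite for $1\le k\le\ell$;*

(b) $\|H^{1/2}R^{-1}H^{1/2}\|<1$;

(c) *for all $s,t\in\Lambda_\ell^d$ with $s_1=t_1$, there are $x,y\in\mathbb R^d$ such that both $(x,s)$ and $(y,t)$ satisfy* (10) *and*

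$$Hx+\sum_i s_iq_i=Ry,\qquad Hy+\sum_i t_iq_i=Rx.\tag{12}$$

*Proof.* The data depend on a parameter $\theta>0$. All estimates refer to $\theta\to0$ with $d$ and $\ell$ fixed.

*The matrices.* Put $\varepsilon_i=\theta^{5i+1}$, $c_i=\theta^{5i-2}$, and

$$\pi_i^+=\begin{cases}\theta^{5i}&\text{if } i<d,\\-\theta^{5d}&\text{if } i=d,\end{cases}\qquad \pi_i^-=\begin{cases}\theta^{2}&\text{if } i=1,\\-2\theta^{5i}&\text{if } i>1.\end{cases}$$

Let $T^+$ and $T^-$ be the symmetric tridiagonal matrices with entries

$$T^\pm_{1,1}=\pi_1^\pm,\qquad T^\pm_{i,i+1}=\varepsilon_i,\qquad T^\pm_{i+1,i+1}=\pi_{i+1}^\pm+\frac{\varepsilon_i^2}{\pi_i^\pm}\qquad(1\le i<d).$$

Set $H=\frac12(T^++T^-)$ and $R=\frac12(T^--T^+)$. Then $T^\pm=H\mp R$, and $R$ is diagonal. Direct substitution shows that

$$\theta^{-(5i-3)}(H_{i,i},R_{i,i})\ \longrightarrow\ \begin{cases}(\frac12,\frac12)&\text{if } i=1,\\ (\frac12,-\frac12)&\text{if } i=2,\\ (\frac14,-\frac34)&\text{if } i\ge3.\end{cases}\tag{13}$$

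Let $D$ be the diagonal matrix with entries $\theta^{(5i-3)/2}$. The nonzero off-diagonal entries of $D^{-1}HD^{-1}$ equal $\theta^{3/2}$. Hence $D^{-1}HD^{-1}$ converges to a positive definite diagonal matrix. In particular, $H$ is positive definite and $R$ is invertible for small $\theta$.

*Part* (b). Define $f_1^\pm=e_1$ and $f_{i+1}^\pm=e_{i+1}-(\varepsilon_i/\pi_i^\pm)f_i^\pm$. By induction, $f_i^\pm-e_i$ is a combination of $e_1,\dots,e_{i-1}$, and

$$f_i^\pm=e_i+O(\theta),\qquad T^\pm f_i^\pm=\pi_i^\pm e_i+\varepsilon_ie_{i+1},\tag{14}$$

where $e_{d+1}=0$. Thus $\langle f_j^\pm,T^\pm f_i^\pm\rangle$ equals $0$ for $j<i$ and $\pi_i^\pm$ for $j=i$. By Sylvester's law of inertia, $T^+$ has one negative eigenvalue and $T^-$ has $d-1$.

Put $S=H^{-1/2}RH^{-1/2}$. The matrix $I_d\mp S$ is congruent to $T^\pm$. So $S$ has one eigenvalue greater than $1$ and $d-1$ eigenvalues less than $-1$. These are all its eigenvalues, and therefore $\|S^{-1}\|<1$.

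*The vectors $q_i$.* For $i\ge2$, let

$$\kappa_i=\frac{\pi_i^+-\pi_i^-}{2R_{i,i}},\qquad \xi_i=\frac{f_i^++f_i^-}2+\kappa_ie_i,\qquad \zeta_i=\frac{f_i^+-f_i^-}2 .$$

By (13), $\kappa_i=O(\theta^3)$. By (14), $\xi_i=e_i+O(\theta)$, $\zeta_i=O(\theta)$, and

$$H\zeta_i-R\xi_i=\tfrac12\big(T^+f_i^+-T^-f_i^-\big)-\kappa_iR_{i,i}e_i=0.\tag{15}$$

Define

$$\begin{aligned}q_1&=(R-H)e_1=-\pi_1^+e_1-\varepsilon_1e_2,\\ q_i&=R\zeta_i-H\xi_i=-\tfrac12(\pi_i^++\pi_i^-)e_i-\varepsilon_ie_{i+1}-\kappa_iHe_i\qquad(i\ge2).\end{aligned}\tag{16}$$

Only the components of $q_i$ with indices $i-1$, $i$, $i+1$ can be nonzero. When present, they satisfy

$$(q_i)_{i-1}=O(\theta^{5i-1}),\qquad (q_i)_i=O(\theta^{5i}),\qquad (q_i)_{i+1}=O(\theta^{5i+1}).\tag{17}$$

*Part* (a). We have $c_i^{1/2}D^{-1}e_i=\theta^{1/2}e_i$. By (17), the three possible components of $c_i^{-1/2}D^{-1}q_i$ are $O(\theta^4)$, $O(\theta^{5/2})$ and $O(\theta)$. Hence $c_i^{1/2}D^{-1}g_i\to0$ as well. It follows that $D^{-1}H_0D^{-1}$ has the same positive definite limit as $D^{-1}HD^{-1}$.

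*Part* (c). Given $s,t$ with $s_1=t_1$, take

$$x=s_1e_1+\sum_{i\ge2}(s_i\xi_i+t_i\zeta_i),\qquad y=s_1e_1+\sum_{i\ge2}(s_i\zeta_i+t_i\xi_i).$$

Then (15) and (16) give

$$Ry-Hx=s_1(R-H)e_1+\sum_{i\ge2}\big[s_i(R\zeta_i-H\xi_i)+t_i(R\xi_i-H\zeta_i)\big]=\sum_{i}s_iq_i .$$

Exchanging $s$ and $t$ gives the other equation in (12). Finally, $x=s+O(\theta)$ and $y=t+O(\theta)$, while $g_i=e_i+O(\theta)$ by (17). There are finitely many pairs $(s,t)$, so (10) holds for all of them when $\theta$ is small. □

**Proposition 3.8.** *Let $d\ge1$ and $1\le k\le\ell$ be integers. There is a system* (6)*, with $W$ of size $d(8k+2)\times d(8\ell+2)$ and rank at most $d$, that has at least*

$$(2k+1)^d(2\ell+1)^{d-1}$$

*contracting solutions.*

*Proof.* Take the data of Lemma 3.7. Apply Lemma 3.6 with parameter $k$ to obtain $(B,a)$, and with parameter $\ell$ to obtain $(C,b)$. Set $W=BR^{-1}C^\top$.

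Let $s\in\Lambda_k^d$ and $t\in\Lambda_\ell^d$ satisfy $s_1=t_1$. With $x,y$ as in Lemma 3.7 (c), put $u=(Bx+a)_+$ and $v=(Cy+b)_+$. By (11) and (12),

$$B^\top u=Ry,\qquad C^\top v=Rx.\tag{18}$$

Hence $Wv=Bx$ and $W^\top u=Cy$. So $(u,v)$ solves (6), and neither $Wv+a$ nor $W^\top u+b$ has a zero component.

Let $I,J$ be the supports of $u,v$. Since $B_I^\top B_I=C_J^\top C_J=H$, these sets are nonempty, and the matrices $B_IH^{-1/2}$ and $C_JH^{-1/2}$ have orthonormal columns. Therefore

$$\|W^{I,J}\|=\|B_IR^{-1}C_J^\top\|=\|H^{1/2}R^{-1}H^{1/2}\|<1,$$

and the solution is contracting. It determines $(x,y)$ through (18), and then $(s,t)$ by rounding. Different choices of $(s,t)$ thus give different solutions. □

### 3.5. The order of $\mu$ and $\nu$

**Theorem 3.9.** *Let $2\le r\le m\le n$ and $d=r-1$. Some $A\in\mathbb M_{m,n}$ of rank at most $r$ has at least*

$$\max\left\{\Big(\frac n{4d}\Big)^{d},\ \Big(\frac m{10d}\Big)^{d}\Big(\frac n{10d}\Big)^{d-1}\right\}\tag{19}$$

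*stable pairs with distinct values. Moreover,*

$$100^{-d}\,\Gamma(m,n,d)\le\mu(m,n,r)\le\nu(m,n,r)\le30^d\,\Gamma(m,n,d).$$

*In particular, for fixed $r$, both $\mu(m,n,r)$ and $\nu(m,n,r)$ have order $n^{r-1}+m^{r-1}n^{r-2}$, uniformly in $r\le m\le n$.*

*Proof.* For the first term of (19), let $\ell=\lfloor(n-1)/(4d)\rfloor$, so that $2\ell+1\ge n/(4d)$. If $\ell\ge1$, combine Proposition 3.5 with Lemma 3.4. If $\ell=0$, one stable pair suffices. It is provided by $A=-ab^\top$, where $a$ and $b$ have first entry $1$ and all other entries $-1$.

For the second term, let $k=\lfloor(m-1)/(10d)\rfloor$ and $\ell=\lfloor(n-1)/(10d)\rfloor$. If $k=0$, then $(m/(10d))^d\le m/(10d)\le n/(10d)$, so the second term is at most the first. If $k\ge1$, then $d(8k+2)\le m-1$ and $d(8\ell+2)\le n-1$. Also $2k+1\ge m/(10d)$ and $2\ell+1\ge n/(10d)$. Proposition 3.8 and Lemma 3.4 give the required matrix.

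The number (19) is at least $\frac12\,10^{-(2d-1)}\Gamma(m,n,d)\ge100^{-d}\,\Gamma(m,n,d)$. By Lemma 3.2, this is a lower bound for $\mu$.

For the upper bound, let $j\le d\le N$. Then

$$\binom N{\le j}\le\Big(\frac Nd\Big)^j\sum_{i\le j}\binom Ni\Big(\frac dN\Big)^i\le \mathrm e^d\Big(\frac Nd\Big)^j .\tag{20}$$

Inserting this in (5) gives $\nu(m,n,r)\le4\mathrm e^{2d}\,\Gamma(m,n,d)\le30^d\,\Gamma(m,n,d)$. □

## 4. Applications

### 4.1. Nonnegative rank-one approximation

Let $M\in\mathbb M_{m,n}$ have entries of arbitrary sign. Consider the problem

$$\min\{\|M-pq^\top\|_F^2:\ p\ge0,\ q\ge0\},\tag{21}$$

where $\|\cdot\|_F$ is the Frobenius norm. It arises when one term of a nonnegative matrix factorization is optimized and the others are held fixed, cf. [3].

**Corollary 4.1.** *Let $2\le r\le m\le n$ and $d=r-1$. If $M$ has rank at most $r$, then the objective of* (21) *takes at most $30^d\,\Gamma(m,n,d)$ values at stationary points with $pq^\top\ne0$. For some such $M$, the function $X\mapsto\|M-X\|_F^2$ has at least $100^{-d}\,\Gamma(m,n,d)$ strict local minimizers on the set of nonnegative rank-one matrices, with pairwise distinct values.*

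*Proof.* Write $pq^\top=\lambda uv^\top$, with $\lambda>0$ and nonnegative unit vectors $u,v$. The stationarity conditions are $\|q\|^2p=(Mq)_+$ and $\|p\|^2q=(M^\top p)_+$. They amount to (3) for $A=-M$, and the objective then equals $\|M\|_F^2-\lambda^2$. The upper bound follows from Theorem 3.9.

The triple $(\lambda,u,v)$ depends continuously on $X=\lambda uv^\top\neq 0$, and

$$\|M-X\|_F^2=\|M\|_F^2-\langle u,Mv\rangle^2+\big(\lambda-\langle u,Mv\rangle\big)^2 .$$

By Lemma 3.2, a stable pair of $-M$ with value $-\lambda$ therefore yields a strict local minimizer $\lambda uv^\top$. Theorem 3.9 supplies the required number of such pairs. □

Each of these minimizers is locally attracting for alternating minimization, which replaces $u$ and $v$ in turn by the normalizations of $(Mv)_+$ and $(M^\top u)_+$. Indeed, near a stable pair the updated vectors have supports $I$ and $J$. The iteration then becomes the power method for $M^{I,J}$, whose largest singular value is simple.

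### 4.2. Nonnegative PCA

In nonnegative PCA, only $v$ is required to be nonnegative, cf. [10, Section 4.2]. With $A$ equal to minus the transposed data matrix, the negative critical values are the numbers $-\lambda<0$ for which

$$\lambda u=-Av,\qquad \lambda v=(-A^\top u)_+\tag{22}$$

has a solution in unit vectors. The two elementary arguments mentioned in Section 1.2 already give the right order here. We record this for comparison.

**Proposition 4.2.** *Let $2\le r\le\min\{m,n\}$ and $d=r-1$. Among $m\times n$ matrices of rank at most $r$, the largest number of values $\lambda>0$ in* (22) *lies between $(n/(4d))^d$ and $2(\mathrm en/d)^d$.*

*Proof.* The support $J$ of $v$ determines $\lambda$. Indeed, the restriction of $v$ to $J$ is a positive eigenvector of the symmetric matrix $(A^\top A)^{J,J}$ with eigenvalue $\lambda^2$, and two positive vectors cannot be orthogonal. If $-A=BC^\top$ as in Theorem 2.2, then $J=\operatorname{pos}(Cy)$ with $0\ne y=B^\top u\in\mathbb R^r$. As in that proof, at most $2\binom n{\le d}$ such sets occur. Now use (20).

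For the lower bound, take the $r\times n$ matrix constructed for the first term of (19). If $n>4d$, its stable pairs have $u>0$ by Proposition 3.5, so they satisfy (22). Appending zero rows preserves these solutions. If $n\le4d$, a matrix with a single entry $-1$ and all other entries zero suffices. □

For square matrices of fixed rank $r\ge2$, imposing nonnegativity on the second singular vector thus changes the growth exponent from $r-1$ to $2r-3$.
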